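# A Short Regret Analysis of Fair Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online influence maximization, a learner seeds a network with unknown edge probabilities and is rewarded for reaching every demographic group. Wang et al. (2025) derive logarithmic regret bounds for this problem from the general analysis of the CUCB algorithm. We give a short, self-contained proof that uses no sampling threshold, no grouping of gaps or triggering probabilities, and no amortization. It rests on two facts: the regret is controlled by the square roots of the numbers of observations made in bad rounds, and these numbers are controlled by the regret. We obtain their maximin theorem in a stronger form, and their welfare theorem for every positive exponent other than 2. Their diversity bound and their remaining welfare bounds are false as stated. For these we give counterexamples and corrected statements.

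## 1 Introduction

Influence maximization asks for a few seed nodes from which a random cascade spreads widely (Kempe et al., 2003). Its fair variants score a seed set by how well it serves each group (Tsang et al., 2019; Rahmattalabi et al., 2021). Wang et al. (2025) study these variants when the edge probabilities must be learned. Their framework, FOIM, passes optimistic estimates to an offline fair oracle. Their Theorem 1, which we take as the main theorem, bounds the maximin regret by

$$
\sum_{i\in E_B}\frac{24\,|E|^2\ln T}{\Delta_i\,p_i}+\Big(\frac{\pi^2}{2}+1\Big)|E|\,\Delta_{\max}. \tag{1}
$$

The notation is given in Section 3. Their Theorems 2 and 3 state companion bounds for diversity fairness and welfare functions.

The challenge in proving (1) is that one edge is shared by many seed sets, each with its own gap and its own chance of observing that edge. Earlier proofs choose a gap-dependent number of samples after which an edge counts as learned. They then have to assign all of the regret to edges below that threshold.

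We show that this step can be dropped. Let $X$ be the regret from bad rounds in which the estimates and the oracle behave as intended. Let $n_i$ be the number of these rounds that observe edge $i$. Then

$$
\mathbb E X\le 2\sqrt{6\ln T}\,\sum_i\mathbb E\sqrt{n_i}
\qquad\text{and}\qquad n_i\le X/\Delta_i .
$$

Substituting the second inequality into the first proves the theorem. Our contributions are as follows.

- We prove (1) with Hoeffding's inequality as the only quoted probabilistic estimate. Each term of the sum improves by a factor of $|E|/p_i$ (Theorem 1).
- Adding one weight per edge, we recover the welfare bounds of Wang et al. for all $\alpha>0$, $\alpha\ne2$ (Theorem 2).
- We disprove their diversity bound and their welfare bounds for $\alpha=2$ and $\alpha<0$ (Propositions 1 and 2). Theorem 2 supplies valid replacements. For diversity, the replacement assumes that the group quotas are known.

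## 2 Related Work

**Online influence maximization.** The proof of Wang et al. (2025) checks the hypotheses of Theorem 1 of Chen et al. (2016), which contains the main work. That theorem uses a counter for each edge and gap, a sampling threshold, and a second concentration bound for the number of observations. Wang & Chen (2017) remove the factor $1/p_i$ by grouping triggering probabilities. They also use *reverse amortization*, which moves the errors of well-sampled edges onto poorly sampled ones.

The simplest earlier route to (1) that we know is that of Liu et al. (2023, Appendix C.1). It takes a smoothness inequality like our Lemma 1 as a hypothesis and avoids the grouping by charging only the edges actually observed. It then runs the threshold and reverse amortization argument of Wang & Chen. We keep its way of charging observed edges, which also appears in the gap-free analysis of Agarwal et al. (2023). We replace the threshold, the amortization and the accompanying case analysis by the single inequality $n_i\Delta_i\le X$.

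Lemma 1 is not new. It is a form of the smoothness bounds of Wang & Chen (2017) and Wen et al. (2017). We prove it by the standard coupling with shared uniform variables, which Zhang et al. (2022) use for a similar purpose.

**Self-bounding arguments.** Bounding the regret in terms of itself is an established technique for best-of-both-worlds algorithms (Wei & Luo, 2018; Zimmert et al., 2019; Zimmert & Seldin, 2021). Related uses of the gap occur for optimistic algorithms in linear bandits (Abbasi-Yadkori et al., 2011) and reinforcement learning (Zhang et al., 2026). Our contribution is to apply it edge by edge to CUCB with triggered arms, where we know of no earlier use.

## 3 Background

**Influence maximization.** Let $G=(V,E)$ be a directed graph with $m=|E|\ge1$ edges and weights $\mu\in[0,1]^E$. In an independent cascade, each edge $i$ is live independently with probability $\mu_i$. A node is *active* if a live path reaches it from the seed set $S$. Feasible seed sets are nonempty and have at most $K$ nodes, although our upper bounds hold for any feasible family.

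**Online IM.** In each round the learner picks a seed set and a fresh cascade runs. The learner *observes* the state of each edge whose tail is active. Let $p_i^S$ be the probability that $S$ observes edge $i$, and let $p_i$ be its least positive value over $S$.

Write $r_\nu(S)$ for the reward of $S$ under weights $\nu$, and $\mathrm{opt}_\nu=\max_S r_\nu(S)$. On input $\nu$, an $(\eta,\beta)$-*approximation oracle* returns a set with $r_\nu(S)\ge\eta\,\mathrm{opt}_\nu$ with probability at least $\beta$. We then say that it *succeeds*. It is *exact* if $\eta=\beta=1$. As in Chen et al. (2016), the regret is

$$
\mathrm{Reg}(T)=T\eta\beta\,\mathrm{opt}_\mu-\mathbb E\sum_{t=1}^T r_\mu(S_t).
$$

**Gaps.** Put $\Delta(S)=\eta\,\mathrm{opt}_\mu-r_\mu(S)$, and call $S$ *bad* if $\Delta(S)>0$. Let $E_B$ be the set of edges $i$ with $p_i^S>0$ for some bad $S$. For $i\in E_B$, let $\Delta_i$ be the least gap of such a set; Wang et al. write it as $\Delta^i_{\min}$. Let $\Delta_{\max}$ be the largest gap of a bad set, or $0$ if there is none. Appendix A.1 covers their slightly different convention for $\Delta_{\max}$.

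## 4 The FOIM Framework

### 4.1 Fairness Constraints

Let $\mathcal C$ be a family of nonempty, possibly overlapping groups of nodes, and put $M=\sum_{c\in\mathcal C}|c|$. Let $u^c_\nu(S)$ be the expected fraction of group $c$ that is active under weights $\nu$.

**Maximin fairness.** The reward is $\min_c u^c_\nu(S)$.

**Diversity fairness.** The reward is $\sum_c|c|\,u^c_\nu(S)$ if $|c|\,u^c_\nu(S)\ge q_c(\nu)$ for all $c$, and $0$ otherwise. The quota $q_c(\nu)$ is the best spread achievable in the induced subgraph $G[c]$ with its proportional share of $\lceil K|c|/|V|\rceil$ seeds (Tsang et al., 2019).

**Welfare function.** The reward is $\sum_c|c|\,\varphi(u^c_\nu(S))$, where $\varphi(u)=u^\alpha/\alpha$ for $\alpha\ne0$ and $\varphi(u)=\ln u$ for $\alpha=0$.

### 4.2 FOIM Algorithm

The theorems of Wang et al. concern FOIM with the CUCB estimator of Chen et al. (2016). Suppose that edge $i$ has been observed $N_{t,i}$ times before round $t$, with empirical mean $\hat\mu_{t,i}$. Set

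$$
\rho_{t,i}=\sqrt{\frac{3\ln t}{2N_{t,i}}},\qquad \bar\mu_{t,i}=\min\{1,\ \hat\mu_{t,i}+\rho_{t,i}\},
$$

with $\bar\mu_{t,i}=1$ if $N_{t,i}=0$. The learner plays the oracle's output $S_t$ on input $\bar\mu_t$ and observes a set $O_t$ of edges.

## 5 Theoretical Analysis

For $\nu\ge\mu$ coordinatewise, define

$$
D_S(\nu)=\mathbb E\sum_{i\in O}(\nu_i-\mu_i),
$$

where $O$ is the set of edges observed in a cascade from $S$ under the true weights $\mu$. We use only the following property of the reward.

**Condition 1** (with parameters $\gamma>0$ and $0<\omega\le1$). *For all $S$ and all $\nu\ge\mu$,*
$$0\le r_\nu(S)-r_\mu(S)\le\gamma\,D_S(\nu)^\omega .$$

### 5.1 Fairness Analysis

**Maximin fairness.**

**Lemma 1.** *If $\nu\ge\mu$, then $0\le u^c_\nu(S)-u^c_\mu(S)\le D_S(\nu)$ for every group $c$. Hence the maximin reward satisfies Condition 1 with $\gamma=\omega=1$.*

*Proof.* Draw independent uniform variables $U_i\in[0,1]$. Let $A$ be the set of nodes reached from $S$ along edges with $U_i\le\mu_i$, and let $O$ be the set of edges with tail in $A$. Define $A'\supseteq A$ in the same way from $\nu$.

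If $A'\neq A$, then some edge $i\in O$ has $\mu_i<U_i\le\nu_i$. The event $i\in O$ is independent of $U_i$, because a simple path to the tail of $i$ does not use $i$. Therefore

$$
\Pr[A'\ne A]\le\sum_i\Pr[i\in O]\,(\nu_i-\mu_i)=D_S(\nu).
$$

Now take expectations in $0\le(|A'\cap c|-|A\cap c|)/|c|\le\mathbf 1\{A'\ne A\}$. ∎

**Welfare function and known quotas.** The next lemma is not needed for the main theorem.

**Lemma 2.** *Condition 1 holds in the following cases.*

| Reward | $\gamma$ | $\omega$ |
|---|---|---|
| Welfare, $\alpha\ge1$ | $M$ | $1$ |
| Welfare, $0<\alpha<1$ | $M/\alpha$ | $\alpha$ |
| Welfare, $\alpha\le0$, if $\epsilon:=\min_{S,c}u^c_\mu(S)>0$ | $M\epsilon^{\alpha-1}$ | $1$ |
| Diversity, with quotas fixed at known values $q_c\le\lvert c\rvert$ | $M/\sigma$ | $1$ |

*Here $\sigma$ is the least value of $\max_c\,(q_c/|c|-u^c_\mu(S))$ over sets $S$ that miss a quota, and $\sigma=1$ if there are none.*

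*Proof.* By Lemma 1, each $u^c$ rises by an amount in $[0,D]$, where $D=D_S(\nu)$. The function $\varphi$ is increasing. The first three rows follow, respectively, from $\varphi'\le1$ on $[0,1]$, from $(u+d)^\alpha\le u^\alpha+d^\alpha$, and from $\varphi'\le\epsilon^{\alpha-1}$ on $[\epsilon,1]$.

In the last row, a set that meets the quotas under $\mu$ still meets them under $\nu$, and gains at most $MD$. Any other set keeps reward $0$ unless $D\ge\sigma$. In that case it gains at most $M\le MD/\sigma$. ∎

### 5.2 Fair Regret Analysis

**Theorem 1 (Maximin fairness regret).** *For every $T\ge1$ and every $(\eta,\beta)$-approximation oracle,*

$$
\mathrm{Reg}(T)\le24\ln T\,\Big(\sum_{i\in E_B}\frac1{\sqrt{\Delta_i}}\Big)^2+m\Delta_{\max}
\le\sum_{i\in E_B}\frac{24\,m\ln T}{\Delta_i}+m\Delta_{\max}.
$$

*In particular, (1) holds.*

*Proof.* The second inequality is Cauchy–Schwarz. Since $\mathrm{Reg}(1)\le\Delta_{\max}$, we may assume $T\ge2$. Put $L=6\ln T\ge1$.

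**P1 – Discarding failures.** Call round $t$ *accurate* if $|\hat\mu_{t,i}-\mu_i|\le\rho_{t,i}$ whenever $N_{t,i}\ge1$. We may draw an i.i.d. Bernoulli sequence for each edge in advance and reveal its next entry at each observation. By Hoeffding (1963), the mean of $s$ entries deviates from $\mu_i$ by more than $x$ with probability at most $2e^{-2sx^2}$. A union bound over $i$ and $s<t$ shows that round $t\ge2$ is inaccurate with probability at most

$$
\frac{2m(t-1)}{t^3}\le\frac{2m}{t(t+1)} .
$$

These bounds sum to at most $m$, and round 1 is accurate.

Call a round *counted* if it is accurate, the oracle succeeds, and $S_t$ is bad. Let $X$ be the sum of $\Delta(S_t)$ over counted rounds $t\le T$. We have

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta(S_t)-T(1-\beta)\,\eta\,\mathrm{opt}_\mu .
$$

Rewards are nonnegative, so the subtracted term pays for the rounds in which the oracle fails. Hence

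$$
\mathrm{Reg}(T)\le\mathbb EX+m\Delta_{\max}. \tag{2}
$$

**P2 – Observations bound the regret.** In a counted round, the errors $w_{t,i}=\bar\mu_{t,i}-\mu_i$ satisfy $0\le w_{t,i}\le\min\{1,\sqrt{L/N_{t,i}}\}$. By monotonicity, $r_{\bar\mu_t}(S_t)\ge\eta\,\mathrm{opt}_{\bar\mu_t}\ge\eta\,\mathrm{opt}_\mu$. Lemma 1 then gives

$$
\Delta(S_t)\le r_{\bar\mu_t}(S_t)-r_\mu(S_t)\le\mathbb E_t\sum_{i\in O_t}w_{t,i}, \tag{3}
$$

where $\mathbb E_t$ conditions on everything before the cascade of round $t$.

Let $n_i$ be the number of counted rounds that observe edge $i$. In the $k$-th of them, $N_{t,i}\ge k-1$. So if $n_i\ge1$, the errors of edge $i$ in these rounds add up to at most

$$
1+\sum_{s=1}^{n_i}\sqrt{L/s}\le1+\sqrt L\,(2\sqrt{n_i}-1)\le2\sqrt{Ln_i}.
$$

Whether a round is counted is decided before its cascade, and $n_i=0$ almost surely for $i\notin E_B$. Summing (3) over counted rounds therefore yields

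$$
\mathbb EX\le2\sqrt L\sum_{i\in E_B}\mathbb E\sqrt{n_i}. \tag{4}
$$

**P3 – The regret bounds the observations.** Each counted round that observes $i$ contributes at least $\Delta_i$ to $X$. Thus $n_i\le X/\Delta_i$. Since $\mathbb E\sqrt X\le\sqrt{\mathbb EX}$, inequality (4) gives

$$
\mathbb EX\le2\sqrt{L\,\mathbb EX}\,\sum_{i\in E_B}\Delta_i^{-1/2}.
$$

As $X$ is bounded, $\mathbb EX\le4L\big(\sum_{i\in E_B}\Delta_i^{-1/2}\big)^2$. Substitute this into (2). ∎

This completes the proof of the main theorem. The other rewards need only a weight on each edge.

**Theorem 2 (Welfare and known-quota regret).** *Suppose that Condition 1 holds, and that either the reward is nonnegative or the oracle is exact. Then*

$$
\mathrm{Reg}(T)\le24\,mH\ln T+m\Delta_{\max},\qquad\text{where}\quad H=\sum_{i\in E_B}\Delta_i\Big(\frac\gamma{\Delta_i}\Big)^{2/\omega}.
$$

*This applies to every row of Lemma 2, with an exact oracle when $\alpha\le0$.*

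*Proof.* Step P1 is unchanged. Suppose that in place of (3) we have

$$
\Delta(S_t)\le\mathbb E_t\sum_{i\in O_t}B_i\,w_{t,i} \tag{5}
$$

for constants $B_i\ge0$. Then the $i$-th term of (4) is multiplied by $B_i$, and P3 gives

$$
\mathbb EX\le4L\Big(\sum_{i\in E_B}\frac{B_i}{\sqrt{\Delta_i}}\Big)^2\le24\,m\ln T\sum_{i\in E_B}\frac{B_i^2}{\Delta_i}. \tag{6}
$$

In a counted round, Condition 1 gives $\Delta(S_t)\le\gamma D^\omega$ with $D=D_{S_t}(\bar\mu_t)$. Equivalently, $\Delta(S_t)\le b(\Delta(S_t))\,D$, where $b(x)=x(\gamma/x)^{1/\omega}$. The function $b$ is nonincreasing, and $\Delta(S_t)\ge\Delta_i$ whenever $p_i^{S_t}>0$. So (5) holds with $B_i=b(\Delta_i)$, and the last sum in (6) equals $H$. ∎

**Comparison with the welfare bounds of Wang et al.** Their derivation replaces $\sum_c|c|$ by $|V|$, so we compare for disjoint groups, where $M\le|V|$.

- For $1\le\alpha\ne2$, the sum in their Theorem 3 is at least $24m^2H\ln T$, by the first entry of its maximum.
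- For $0<\alpha<1$, its first summands total at least $12m^{2/\alpha}H\ln T\ge12m^2H\ln T$, and its second summands are nonnegative.

Theorem 2 thus implies both bounds when $m\ge2$. Appendix A.1 covers $m=1$.

**General smooth rewards.** Wang et al. also quote logarithmic regret for every nonnegative monotone reward satisfying $|r_\nu(S)-r_\mu(S)|\le f(\max_{i:\,p_i^S>0}|\nu_i-\mu_i|)$. Here $f$ is continuous and strictly increasing, with $f(0)=0$. This also follows from (6). In a counted round, some edge with $p_i^{S_t}\ge p_i$ has $w_{t,i}\ge f^{-1}(\Delta_i)$. So (5) holds with $B_i=\Delta_{\max}/(p_i f^{-1}(\Delta_i))$, taking $B_i=0$ if $\Delta_i$ is outside the range of $f$.

### 5.3 Bounds That Do Not Hold

**Diversity fairness.** Theorem 2 of Wang et al. uses the weight-dependent quotas $q_c(\nu)$. Its bound is $O(\ln T)$ on every fixed instance whose gaps are below $|V|$. However, optimism also inflates the quotas, and this can exclude the best seed set forever.

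**Proposition 1.** *There is an instance with $|V|=8$ and all gaps at most $4$ on which CUCB with an exact oracle has diversity regret $T$ for every $T$.*

*Proof.* Take $K=1$ and the groups $\{a_1,\dots,a_4\}$ and $\{b_1,\dots,b_4\}$. The edges $b_1\to a_2,a_3$ and $a_4\to b_2,b_3,b_4$ have weight $1$. The only other edge, $a_1\to a_2$, has weight $0$.

The true quotas are $(1,1)$. Seed $a_4$ earns $4$, seed $b_1$ earns $3$, and every other seed earns $0$.

Under all-ones weights the quotas are $(2,1)$, and only $b_1$ meets them. CUCB starts with $\bar\mu_1=\mathbf 1$, so it plays $b_1$. It then observes only edges of weight $1$. By induction, $\bar\mu_t=\mathbf 1$ for all $t$, and every round loses $1$. ∎

The same instance refutes the monotonicity claimed in their Lemma 2.

**Welfare function.**

**Proposition 2.** *The bounds in Theorem 3 of Wang et al. fail for $\alpha=2$ (their Equation (24)) and for every $\alpha<0$ with $\alpha\ne-2$ (their Equation (25)).*

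The proof is in Appendix A.2. At $\alpha=-2$, their formula divides by zero.

## 6 Conclusion and Future Work

The logarithmic regret of FOIM follows from the usual square-root estimate, restricted to bad rounds, and the inequality $n_i\Delta_i\le X$. Diversity fairness with unknown quotas is not covered, and by Proposition 1 no analysis of CUCB can cover it. We leave the design of a different algorithm for that case open.

## A Appendix

### A.1 Degenerate Cases in the Comparison

Two details remain in matching the printed bounds of Wang et al. One is the welfare bound for $m=1$. The other is that they define $\Delta_{\max}$ using only bad sets that can observe an edge. This differs from our definition only if some bad set has no outgoing edge, and it presupposes $E_B\ne\emptyset$.

Assume $E_B\ne\emptyset$. For $T=1$, the round is accurate, and by Condition 1 a counted seed set can observe an edge. So $\mathrm{Reg}(1)$ is at most their $\Delta_{\max}$. For $T\ge2$ we show that their logarithmic terms alone suffice.

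Use $\gamma=\omega=1$ for maximin fairness. For welfare with $\alpha>0$ and disjoint groups, use the parameters of Lemma 2 with $|V|$ in place of $M$. The comparisons in Section 5.2 remain valid with this $H$. All rewards lie in $[0,\gamma]$, so every term of $H$ is at least $\gamma$. Our additive term therefore satisfies

$$
m\Delta_{\max}\le mH\le2mH\ln T .
$$

**Maximin fairness.** If $m\ge2$, then $\mathrm{Reg}(T)\le26mH\ln T\le24m^2H\ln T$.

If $m=1$, every counted round observes the only edge and has $\Delta_1\le\Delta(S_t)\le w_{t,1}$. When $n_1\ge1$, this gives $n_1-1\le L/\Delta_1^2$, and so $X\le1+2\sqrt{L(n_1-1)}\le1+12H\ln T$. Hence $\mathrm{Reg}(T)\le16H\ln T$.

**Welfare function.** Put $\theta=m/(m+1)$. In the proof of Lemma 1, $|A'\setminus A|\le\min\{m,|V|-1\}\le\theta|V|$. The increases $d_c=u^c_\nu(S)-u^c_\mu(S)$ therefore satisfy

$$
\sum_c|c|\,d_c\le\theta\,|V|\,D_S(\nu).
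$$

The reward increases by at most $\sum_c|c|d_c$ if $\alpha\ge1$, and by at most $\sum_c|c|d_c^\alpha/\alpha$ if $\alpha<1$. Using concavity in the second case, both are at most $\gamma(\theta D_S(\nu))^\omega$. So each $B_i$ in Theorem 2 may be multiplied by $\theta$. Since $4m\le(m+1)^2$,

$$
\mathrm{Reg}(T)\le(24m\theta^2+2m)H\ln T\le8m^2H\ln T .
$$

This is below both of their welfare bounds.

### A.2 Proof of Proposition 2

Let $T$ be large, $\delta=T^{-1/2}$ and $K=1$, and use an exact oracle. Both instances have two edges. Edge 1 leaves a node $x$ and has weight $\delta$. Edge 2 leaves a node $y$ and has weight $2\delta$.

- For $\alpha=2$, the graph is $x\to z\leftarrow y$, with the single group $\{x,y,z\}$.
- For $\alpha<0$, the graph is $x\rightleftarrows y$, with groups $\{x\}$ and $\{y\}$.

In both instances the oracle always returns $x$ or $y$, and it returns $x$ if $\bar\mu_{t,1}>\bar\mu_{t,2}$. The optimal seed is $y$.

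**P1 – CUCB plays $x$ in $\Omega(T)$ rounds in expectation.** With probability $1-O(1/T)$, all rounds $t\in[T/2,T]$ are accurate. On this event, consider such a round with $N_{t,1}\le T/40$. Every round observes an edge, so $N_{t,2}\ge16T/40$. With $\rho=\sqrt{60\ln t/T}<1$, we get

$$
\bar\mu_{t,2}\le2\delta+\rho/2<\rho\le\bar\mu_{t,1},
$$

and $x$ is played. Hence edge 1 is observed at least $T/40$ times on this event. Rounds that play $y$ contribute at most $2\delta T=o(T)$ observations of edge 1 in expectation. Therefore $\mathrm{Reg}(T)=\Omega(T\Delta)$, where $\Delta=\Delta(\{x\})$.

**P2 – The case $\alpha=2$.** Here $\Delta=((1+2\delta)^2-(1+\delta)^2)/6\ge\delta/3$, so $\mathrm{Reg}(T)=\Omega(\sqrt T)$. Their Equation (24) has no gap in a denominator. Since $p_i=1$ and all gaps are at most $3/2$, it gives $O(\ln T)$ uniformly in $\delta$. It therefore fails for large $T$.

**P3 – The case $\alpha<0$.** Here $\epsilon=\delta$, $p_i\ge\delta$ and $\Delta=\delta^\alpha(1-2^\alpha)/|\alpha|$. Up to constants depending on $\alpha$, the terms of their Equation (25) are

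$$
\Delta,\qquad\frac{\Delta\ln T}{p_i},\qquad\frac{\Delta\,(\kappa\Delta)^{2/\alpha}\ln T}{p_i},
\qquad\text{where}\quad\kappa=\frac{\alpha}{((1+\epsilon)^\alpha-\epsilon^\alpha)\,|E||V|}.
$$

As $\delta\to0$, we have $\kappa\Delta=\Theta(1)$. Their bound is thus $O(\Delta\sqrt T\ln T)$, while the regret is $\Omega(\Delta T)$. ∎
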